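# The Number of One-Bit Quantizers Needed for Near-Optimal Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many one-bit quantizers (hyperplane comparisons) an encoder must apply in order to come within $\varepsilon$ of the rate-distortion function. The comparisons may be chosen adaptively, and their outcomes may be compressed by any digital means. The source is memoryless, with finite variance and an almost everywhere continuous density. Distortion is squared error, at a fixed positive level below the variance.

We prove that in every dimension at least $(\frac14-o(1))\log_2(1/\varepsilon)$ comparisons per sample are needed on average, and that in high dimension $\frac12\log_2(1/\varepsilon)+O(1)$ are enough. Thus no encoder with a bounded number of comparisons per sample attains Shannon's limit. In particular, the optimal fixed-rate quantizer of $n$ i.i.d. Gaussian samples, at any fixed positive rate, takes $\Omega(n\log n)$ comparisons. If the normals of the hyperplanes come from a fixed set of $n\varepsilon^{-o(1)}$ vectors, the best constant is exactly $\frac12$. If the hyperplanes are all fixed in advance and the source has finite moments of every order, the number needed per sample is $\varepsilon^{-1/2+o(1)}$.

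## 1 Introduction

For squared error, the cells of an optimal quantizer with two codewords are half-spaces. By a *one-bit quantizer* we therefore mean a test of the form $a^Tx>b$. Most larger quantizers are assembled from such tests, including scalar, tree-structured, trellis and full-search quantizers [GN98]. We study how many tests it takes to assemble a nearly optimal one.

Let $X=(X_1,\dots,X_n)$ be i.i.d., with finite variance and a density $f$ that is continuous almost everywhere. Fix $0<D<\operatorname{Var}X_1$, and let $R(D)$ be the rate-distortion function in nats.

An *encoder* is a binary tree, possibly infinite, with a one-bit quantizer at each internal node. The answers lead $X$ to a leaf $T$ of depth $\ell$, and $C=\mathbf E\ell/n<\infty$ is the number of comparisons per sample. The message $M$ is an arbitrary function of $T$, and the reproduction $\hat X$ is an arbitrary function of $M$. Many leaves may share a message, so the codecells need not be convex. We call the encoder *$\varepsilon$-optimal* if

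$$H(M)\le n(R(D)+\varepsilon),\qquad \mathbf E\|X-\hat X\|^2\le n(D+\varepsilon).$$

This covers both fixed-rate and variable-rate messages.

One might expect $C$ to stay bounded as $\varepsilon\to0$. For a standard Gaussian source and $D=1/4$, the message has about one bit per sample, so about one unrestricted yes/no question per sample is enough. Nor does coarsening a fine quantizer necessarily lose anything, since this source is successively refinable [EC91]. Nevertheless, we show that the number of hyperplane questions per transmitted bit must tend to infinity. The least possible $C$, over all block lengths, is as follows.

| Hyperplanes allowed | Lower bound | Upper bound |
|---|---|---|
| arbitrary, adaptive | $(\frac14-o(1))\log_2\frac1\varepsilon$ | $\frac12\log_2\frac1\varepsilon+O(1)$ |
| adaptive, with normals in a fixed set of size $n\varepsilon^{-o(1)}$ | $(\frac12-o(1))\log_2\frac1\varepsilon$ | $\frac12\log_2\frac1\varepsilon+O(1)$ |
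| fixed in advance | $\varepsilon^{-1/2+o(1)}$ | $\varepsilon^{-1/2-o(1)}$, if all moments are finite |

The upper bounds come from an ordinary scalar converter followed by a digital source code. The lower bounds are the main contribution.

Magnani, Ghosh and Gray [MGG05] described the best single one-bit quantizer for elliptical sources, at fixed and at variable rate. Bhadane and Wagner [BW22] treated sources in Hilbert space. The model closest to ours is that of Chataignon and Rini [CR19], who place a fixed bank of comparators before a rate-limited encoder. It is the third row of the table.

Cell counting bounds the error of such a bank when there is no rate constraint [TV96]. Bounds on the gap to $R(D)$ are known for particular code families, such as sparse-graph codes for binary sources [KU08]. Classical lower bounds for linear decision trees, such as [YR80], concern exact decisions in the worst case. We know of no published bound on the gap to $R(D)$ that applies to all adaptive comparison encoders.

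Our proof conditions on a Gaussian perturbation of the source, as in stochastic localization [Eld13]. It also freezes the directions of nearly tight constraints, as Lovett and Meka do [LM15].

Section 2 proves the lower bound for arbitrary hyperplanes. Section 3 treats fixed directions and fixed hyperplanes, and gives the upper bounds.

## 2 Adaptive one-bit quantizers

We first show that a short tree leaves the message almost unchanged along many directions through a typical source vector. We then show that an $\varepsilon$-optimal encoder can have very few such directions.

Throughout, $0<\delta\le1/6$ and $\Lambda=\ln(1/\varepsilon)$. The constants in $O(\cdot)$, and the meaning of "$\varepsilon$ small", depend only on $f$, $D$ and $\delta$. In the lower bounds, $\varepsilon$ is small and the encoder is $\varepsilon$-optimal.

We use the standard characterization of $R(D)$ [Csi74]. There are $\lambda>0$ and a probability measure $q$ with the following properties. Put

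$$g(x)=\ln\int e^{2\lambda xy-\lambda y^2}q(dy),\qquad \imath_y(x)=2\lambda xy-\lambda y^2-g(x).$$

Then $e^{\imath_y(x)}q(dy)$ is a test channel attaining $R(D)$, its output law is $q$, and

$$\mathbf Ee^{\imath_y(X_1)}\le1\ \text{ for every }y,\qquad R(D)=\mathbf E[\lambda X_1^2-g(X_1)]-\lambda D. \tag{1}$$

Since $D<\operatorname{Var}X_1$, the measure $q$ is not a point mass. Hence the smooth function $g$ has $g''>0$ everywhere. For $U=\sum_i\imath_{\hat X_i}(X_i)$, the identity in (1) gives

$$H(M)-\mathbf EU\le(1+\lambda)\varepsilon n. \tag{2}$$

**Splitting off Gaussian noise.** Because $f$ is continuous almost everywhere, it dominates a nonnegative step function with finitely many bounded steps and integral greater than $1-\delta$. Shorten every step by a small $\eta>0$ at both ends. This gives a step function $f_0$ of integral $\alpha>1-\delta$ whose convolution with any probability density on $[-\eta,\eta]$ is at most $f$.

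Let $\varepsilon\le s\le\varepsilon^{1/3}$. We may generate $X$ as follows. Call each index *good* with probability $\alpha$, independently. At a good index set

$$X_i=Y_i+\sqrt s\,Z_i,$$

where $Y_i$ has density $f_0/\alpha$, and $Z_i$ is an independent standard normal variable conditioned on $\sqrt s|Z_i|\le\eta$. At the other indices, draw $X_i$ from the remaining part of $f$.

Let $I$ be the set of good indices, let $N=|I|$, and let $G$ consist of $I$ and the samples outside $I$. Given $G$, the vector $X_I=Y+\sqrt sZ$ has density at most $e^{O(n)}$ and lies in $[-A,A]^N$, with $A=O(1)$. Every test then becomes a test $a^TX_I>b$ on $\mathbf R^N$.

Let $\mathbf P^0$ be the law obtained by dropping the conditioning on the $Z_i$. Given $G$, the true law $\mathbf P$ is $\mathbf P^0$ conditioned on $\sqrt s\|Z\|_\infty\le\eta$. Since $e^{-\eta^2/2s}$ is much smaller than $\varepsilon$, we have $d\mathbf P/d\mathbf P^0\le e^{\varepsilon n}$.

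Extend $g$ from $[-A,A]$ to a function $\tilde g$ on $\mathbf R$ with $0<w_0\le\tilde g''\le w_1$, where $w_0,w_1$ are constants. For $y\in\mathbf R^n$, let $U_y(x)=\sum_i\imath_{y_i}(x_i)$, with $\tilde g$ in place of $g$ at the good indices. Then $U_{\hat X}(X)=U$ under $\mathbf P$, and

$$\mathbf E^0e^{U_y(X)}\le e^{\varepsilon n}\quad\text{for every }y. \tag{3}$$

To see this, factor the expectation over the indices. In each factor, the outcomes allowed under $\mathbf P$ contribute at most $1$, by (1). On the other outcomes the exponent is at most $\lambda X_i^2-\tilde g(X_i)=O(1+sZ_i^2)$. By Cauchy–Schwarz they contribute $O(e^{-\eta^2/4s})\le\varepsilon$.

**A walk down the tree.** Put $t^2=8\ln((C+2)/\varepsilon)$. Follow the path of $X$ while maintaining a subspace $V\subset\mathbf R^N$, initially $\{0\}$, and the estimate $\bar X=Y+\sqrt sP_VZ$. Here $P_V$ is the orthogonal projection onto $V$.

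At a test $a^TX_I>b$, let $a'=P_{V^\perp}a$. If $a'=0$, then $\bar X$ determines the answer and we move on. Otherwise put $\xi=a'^TZ/\|a'\|$, so that

$$a^TX_I=a^T\bar X+\sqrt s\,\|a'\|\,\xi. \tag{4}$$

- The step is *close* if $|a^T\bar X-b|\le t\sqrt s\|a'\|$. We record $\xi$ and add $a'$ to $V$.
- Otherwise the step is *far*, and we predict the answer by testing $\bar X$. A wrong prediction is a *surprise*, and forces $|\xi|>t$. At a surprise we also record $\xi$ and add $a'$ to $V$. At a correct prediction we record nothing.

Let $S_1$ and $S_2$ be the sets of depths of the close steps and of the surprises. From now on $V$ and $\bar X$ denote the final values. Put $k=|S_1|$, $j=|S_2|$ and $r=\dim V^\perp$, so that

$$\mathbf E(k+j+r)=\alpha n. \tag{5}$$

Let $\Omega$ consist of $G,Y,T,S_1,S_2$ and the recorded values. It determines $M$, $V$ and $\bar X$. What is left of the source is $W=P_{V^\perp}Z$.

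Let $\gamma$ be the standard Gaussian measure on $V^\perp$. For $w\in V^\perp$, let $u(w)$ be the value of $U_{\hat X}$ when $X_I$ is replaced by $\bar X+\sqrt sw$. Thus $u(W)=U$.

**Lemma 1.** *Let $\beta$ be the relative entropy, with respect to $\gamma$, of the law of $W$ given $\Omega$. Then*

$$\mathbf Ej\le\varepsilon n,\qquad \mathbf E\beta\le4\varepsilon n,\qquad \mathbf E\ln\int e^u\,d\gamma\le H(M)+5\varepsilon n.$$

*Proof.* For a fixed finite set $\sigma$ of depths, define a second walk that ignores the true answers at far steps. If the depth is in $\sigma$, it records $\xi$, enlarges $V$, and takes the branch opposite to the prediction. Otherwise it takes the predicted branch. We discard its outcome $\Omega_\sigma$ unless it halts and every depth in $\sigma$ was a far step. On the event $S_2=\sigma$, the two walks coincide.

The second walk sees $Z$ only through the recorded values. Each is a coordinate along a unit vector that is determined by the past and orthogonal to the earlier ones. Under $\mathbf P^0$, each recorded value is therefore standard normal given the past, and $W$ has law $\gamma$ given $\Omega_\sigma$. It follows that $\mathbf P(S_2=\sigma)\le e^{\varepsilon n-|\sigma|t^2/2}$, and so

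$$H(S_2)\ge\tfrac12t^2\,\mathbf Ej-\varepsilon n.$$

For an upper bound, put $\mu=e^{-t^2/8}=\varepsilon/(C+2)$. The weights $(1-\mu)\mu^{2|\sigma|}(1+\mu)^{-\max\sigma}$, with $\max\emptyset=0$, sum to one. (They describe a set with a geometric size and geometric gaps.) Since $\max S_2\le\ell$,

$$H(S_2)\le2\mu+\tfrac14t^2\,\mathbf Ej+\mu Cn\le\tfrac14t^2\,\mathbf Ej+\varepsilon n.$$

The two bounds give $t^2\,\mathbf Ej\le8\varepsilon n$. Hence $\mathbf Ej\le\varepsilon n$ and $H(S_2)\le3\varepsilon n$.

Given $\Omega_\sigma$, let $K$ be the set of values of $W$ for which $S_2=\sigma$ and $\sqrt s\|Z\|_\infty\le\eta$. Under $\mathbf P$, the law of $W$ given $\Omega$ is $\gamma$ conditioned on $K$. Thus $\beta=-\ln\gamma(K)$. For every nonnegative $F$, taken to be zero on discarded outcomes,

$$\mathbf E\big[F(\Omega)/\gamma(K);\,S_2=\sigma\big]\le e^{\varepsilon n}\,\mathbf E^0F(\Omega_\sigma). \tag{6}$$

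We use the following consequence of Jensen's inequality. If $J$ is discrete, $\Phi>0$, and $\mathbf E[\Phi;J=i]\le B$ for every $i$, then $\mathbf E\ln\Phi\le H(J)+\ln B$.

Taking $F=1$ in (6) gives $\mathbf E\beta\le H(S_2)+\varepsilon n$. Next take $F=1_{\{M=m\}}\int e^ud\gamma$. By (3), the right side of (6) is at most $e^{2\varepsilon n}$. Since $\gamma(K)\le1$, we get $\mathbf E\ln\int e^ud\gamma\le H(M,S_2)+2\varepsilon n$. ∎

By (2) and Lemma 1, Jensen's inequality for $e^u$ is nearly an equality. But $u$ is strictly concave, and the next lemma measures what this costs.

**Lemma 2.** *Let $\gamma$ be standard Gaussian on $\mathbf R^r$. Suppose that $-w_1sI\preceq\nabla^2u\preceq-w_0sI$, with $w_1s\le1$, and put $v=\int\nabla u\,d\gamma$. If the law of $W$ has relative entropy $\beta$ with respect to $\gamma$, then*

$$\ln\int e^ud\gamma-\mathbf Eu(W)\ge c\,(\|v\|^2+rs^2)-\beta/c,$$

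*where $c>0$ depends only on $w_0$ and $w_1$.*

*Proof.* Let $W_0$ have law $\gamma$, and put $L=\ln\int e^ud\gamma-\mathbf Eu(W_0)$ and $Q=\|v\|^2+rs^2$. By the Gibbs variational inequality, for any $W_1$,

$$L\ge\mathbf Eu(W_1)-\mathbf Eu(W_0)-\mathrm{KL}(W_1\|\gamma).$$

The choice $W_1=W_0+v/2$ gives $L\ge(\frac12-\frac18w_1s-\frac18)\|v\|^2\ge\frac14\|v\|^2$.

Now take $W_1=(1-\tau)W_0$ with $\tau=w_0s/8$. By concavity,

$$\mathbf Eu(W_1)-\mathbf Eu(W_0)\ge\tau\big(u(0)-\mathbf Eu(W_0)\big)\ge\tau w_0sr/2.$$

The relative entropy is $r(-\ln(1-\tau)-\tau+\tau^2/2)\le2r\tau^2$. Hence $L\ge w_0^2rs^2/32$. Together the two choices give $L\ge c_1Q$ for a constant $c_1>0$.

Talagrand's inequality [Tal96] provides a coupling with $\mathbf E\|W-W_0\|^2\le2\beta$. The Gaussian Poincaré inequality gives $\mathbf E\|\nabla u(W_0)\|^2\le\|v\|^2+rw_1^2s^2\le c_2Q$. By concavity again,

$$\mathbf Eu(W)-\mathbf Eu(W_0)\le\mathbf E\,\nabla u(W_0)^T(W-W_0)\le\sqrt{2\beta c_2Q}\le\tfrac12c_1Q+c_2\beta/c_1.$$

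Subtracting this from the bound on $L$ proves the lemma. ∎

We also need the fact that locating many coordinates accurately takes many bits.

**Lemma 3.** *Suppose that, given $G$, the vector $\Theta\in\mathbf R^N$ has density at most $e^{O(n)}$ and satisfies $\|\Theta\|^2=O(n)$. Let $J$ be discrete given $G$. Suppose that $(G,J)$ determines an integer $d$ and a volume-preserving affine map $\Theta\mapsto(\Theta',\Theta'')\in\mathbf R^d\times\mathbf R^{N-d}$, with $\|\Theta''\|\le\|\Theta\|$ and $\mathbf E\|\Theta'\|^2=O(\rho^2n)$. Then*

$$\mathbf Ed\cdot\ln(1/\rho)\le H(J|G)+O(n).$$

*Proof.* The differential entropy $h(\Theta|G,J)$ is at least $-O(n)-H(J|G)$. Compare with the Gaussian density having variance $\rho^2$ on the first $d$ coordinates and variance $1$ on the rest. This gives

$$h(\Theta|G,J)\le\mathbf E\Big[\frac N2\ln2\pi+d\ln\rho+\frac{\|\Theta'\|^2}{2\rho^2}+\frac{\|\Theta''\|^2}2\Big]=\mathbf Ed\cdot\ln\rho+O(n).\qquad∎$$

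All of our lower bounds follow from the next three inequalities.

**Theorem 1.** *For small $\varepsilon$, every $\varepsilon$-optimal encoder, and every $s\in[\varepsilon,\varepsilon^{1/3}]$, the walk has the following properties.*

1. *$s^2\,\mathbf Er=O(\varepsilon n)$.*
2. *Let $J$ be discrete. Suppose that $(G,J)$ determines the ordered list of tests at which a value was recorded, and which of these were close. Then $\mathbf Ek\cdot\ln\frac1{t\sqrt s}\le H(J)+O(n)$.*
3. *If $s\le\sqrt\varepsilon$, then $\mathbf Er\cdot\frac12\ln\frac s\varepsilon\le H(V|G)+O(n)$.*

*Proof.* Apply Lemma 2 given $\Omega$ and take expectations. By (2) and Lemma 1, the left side has expectation at most $(6+\lambda)\varepsilon n$, and $\mathbf E\beta\le4\varepsilon n$. Hence

$$\mathbf E\big[\|v\|^2+rs^2\big]=O(\varepsilon n). \tag{7}$$

This proves part 1.

For part 2, list the recorded unit directions in order, and complete them to an orthonormal basis of $\mathbf R^N$. Write $X_I$ in this basis. For each close step, replace the corresponding coordinate by $(a^TX_I-b)/\|a'\|$. This adds to that coordinate an affine function of the earlier ones, so it preserves volume.

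By (4), each new coordinate has absolute value at most $\sqrt s(t+|\xi|)$. The squares of the recorded values sum to at most $\|Z\|^2$. The $k$ new coordinates therefore have expected squared norm at most $4t^2sn$. Apply Lemma 3 with $\rho=t\sqrt s$.

For part 3, let $\Theta=\tilde g'(X_I)$, taken coordinatewise. It is bounded in each coordinate, and it has density at most $e^{O(n)}$ given $G$ because $\tilde g''\ge w_0$. By the definition of $u$,

$$\frac v{\sqrt s}=P_{V^\perp}\Big(2\lambda\hat X_I-\int\tilde g'(\bar X+\sqrt sw)\,d\gamma(w)\Big).$$

Since $\tilde g'$ is $w_1$-Lipschitz, the integral differs from $\Theta$ by a vector of expected squared norm at most $2w_1^2sn$. With (7), this yields

$$\mathbf E\big\|P_{V^\perp}(\Theta-2\lambda\hat X_I)\big\|^2=O\big((\varepsilon/s+s)n\big)=O(\varepsilon n/s).$$

Apply Lemma 3 with $J=(M,V)$, $d=r$ and $\rho^2=\varepsilon/s$, taking $\Theta'$ to be this projection and $\Theta''=P_V\Theta$. Finally, note that $H(M)=O(n)$. ∎

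To use part 2, we must count the possible sets $S_1$ and $S_2$. For a random subset $S$ of an $m$-element set, comparison with the weights $\mu^{|S|}(1+\mu)^{-m}$ gives

$$H(S)\le\mathbf E|S|\ln(1/\mu)+m\mu\qquad(\mu>0). \tag{8}$$

Applying this given $T$, with $m=\ell$ and $\mu=1/(1+C)$, we get

$$H(S_1,S_2|T)\le\mathbf E(k+j)\ln(1+C)+2n. \tag{9}$$

We can now prove the main result.

**Theorem 2.** *Let the source be i.i.d., with finite variance and an almost everywhere continuous density, and let $0<D<\operatorname{Var}X_1$. For every $\delta\in(0,1/6]$ there is $\varepsilon_0>0$ such that, for all $n$ and all $\varepsilon<\varepsilon_0$, every $\varepsilon$-optimal encoder satisfies*

$$\frac{H(T)}n+2\ln(1+C)\ge\Big(\frac14-\delta\Big)\ln\frac1\varepsilon. \tag{10}$$

*In particular, $C\ge(\frac14-o(1))\log_2(1/\varepsilon)$ as $\varepsilon\to0$, uniformly in $n$.*

*Proof.* Take $s=\varepsilon^{1/2-\delta}$. Part 1 of Theorem 1 gives $\mathbf Er=O(\varepsilon^{2\delta}n)$. By (5) and Lemma 1, $\mathbf Ek\ge(1-2\delta)n$ for small $\varepsilon$.

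Use part 2 with $J=(T,S_1,S_2)$. By (9) and $k+j\le n$,

$$(1-2\delta)\ln\frac1{t\sqrt s}\le\frac{H(T)}n+\ln(1+C)+O(1). \tag{11}$$

(This is trivial if $t\sqrt s\ge1$.) Since $t^2\le16\Lambda(1+C)$, the left side is at least

$$(\tfrac14-\delta+\delta^2)\Lambda-\ln(1+C)-O(\ln\Lambda).$$

This proves (10). The paths to the leaves form a prefix code, so $H(T)\le nC\ln2$, and the last assertion follows. ∎

**Corollary 1.** *Fix $R>0$, and consider an optimal quantizer with $\lceil e^{nR}\rceil$ codewords for $n$ independent standard Gaussian samples. Any tree of one-bit quantizers that implements it makes at least $(\frac14-o(1))\,n\log_2n$ comparisons on average.*

*Proof.* Wyner [Wyn68] showed that the distortion per sample of this quantizer is $e^{-2R}+O(\ln n/n)$. Apply Theorem 2 with $D=e^{-2R}$ and $\varepsilon=O(\ln n/n)$. ∎

Remarks:

- The theorem covers every encoder that acts on the source by affine operations and comparisons. This includes the Viterbi algorithm, since the difference of two squared-error path metrics is affine in $X$.

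- It also covers feedforward networks of ReLU and threshold units, of any depth, whose message is a function of the threshold outputs. Given the signs at the earlier units, the input of the next unit is affine in $X$. An $\varepsilon$-optimal network thus needs $(\frac14-o(1))\,n\log_2(1/\varepsilon)$ units, whatever the decoder.

- Inequality (10) also applies to *variable-rate* one-bit quantizers, each charged only the conditional entropy of its answer. If $C=\varepsilon^{-o(1)}$, the answers must carry $(\frac14-o(1))\log_2(1/\varepsilon)$ bits per sample. All but a bounded number of these bits are then discarded.

## 3 One-bit quantizers with fixed directions

Many converters adapt their thresholds but compare along directions fixed in advance. Examples are successive-approximation converters and predictive or noise-shaping quantizers applied after a linear transform. For these encoders, part 3 of Theorem 1 doubles the constant. The assumptions on the source and on $D$ remain those of Theorem 2.

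**Theorem 3.** *For every $\delta\in(0,1/6]$, all small $\varepsilon$ and all $n$, the following holds. If an $\varepsilon$-optimal encoder takes all its normals from a fixed set of at most $n\varepsilon^{-\delta^2/4}$ vectors, then*

$$C\ge\Big(\frac12-2\delta\Big)\log_2\frac1\varepsilon.$$

*Proof.* We may assume that $C\le\log_2(1/\varepsilon)$. Take $s=\varepsilon^{1-\delta}$.

Given $G$, the space $V$ is determined by a subset of at most $n$ of the allowed vectors. By (8) with $\mu=\varepsilon^{\delta^2/4}$, we have $H(V|G)\le\frac14\delta^2\Lambda n+n$. Part 3 of Theorem 1 then gives $\mathbf Er\le\frac12\delta n+O(n/\Lambda)$.

So $\mathbf Ek\ge(1-2\delta)n$ by (5), and (11) holds for this $s$ as well. Since $t=O(\sqrt\Lambda)$ and $H(T)\le nC\ln2$,

$$C\ln2\ge\tfrac12(1-2\delta)(1-\delta)\Lambda-O(\ln\Lambda)\ge(\tfrac12-2\delta)\Lambda.\qquad∎$$

If the thresholds are fixed too, exponentially more comparisons are needed.

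**Theorem 4.** *For every $\delta\in(0,1/6]$, all small $\varepsilon$ and all $n$, an $\varepsilon$-optimal encoder that applies the same $Cn$ one-bit quantizers to every source vector satisfies*

$$C\ge\varepsilon^{-1/2+\delta}.$$

*Proof.* Suppose that $C<\varepsilon^{-1/2+\delta}$, and take $s=\varepsilon^{1-\delta}$. The pair $J=(S_1,S_2)$ now identifies the recorded tests without the help of $T$. By (8) and Lemma 1,

$$H(J)\le\mathbf E(k+j)\ln(1+C)+2n\le\mathbf Ek\cdot\ln(1+C)+O(n).$$

Part 2 of Theorem 1 therefore gives

$$\mathbf Ek\cdot\ln\frac1{t\sqrt s\,(1+C)}\le O(n).$$

Here $t\sqrt s\,(1+C)\le2t\varepsilon^{\delta/2}$ and $t=O(\sqrt\Lambda)$. Hence $\mathbf Ek=O(n/\Lambda)$, and so $H(V|G)\le H(J)=O(n)$.

Part 3 now gives $\mathbf Er=O(n/\Lambda)$. Since $\mathbf Ej\le\varepsilon n$, this contradicts (5) for small $\varepsilon$. ∎

It remains to prove the upper bounds. They use only comparisons of single samples with thresholds.

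**Theorem 5.** *For all small $\varepsilon$ and all sufficiently large $n$ (depending on $\varepsilon$), there is an $\varepsilon$-optimal encoder with a fixed-rate message, with the coordinate vectors as normals, and with*

$$C\le\tfrac12\log_2(1/\varepsilon)+O(1).$$

*If $X_1$ has finite moments of every order, then for every $\delta>0$ there is also such an encoder with all hyperplanes fixed in advance and $C=O(\varepsilon^{-1/2-\delta})$.*

*Proof.* Partition the line into intervals, and let $X_i^*$ be the centroid of the interval containing $X_i$. Let $\hat X_1$ be the output of the optimal test channel, and put $\psi(x)=\mathbf E[\hat X_1|X_1=x]$. Then $I(X_1^*;\hat X_1)\le R(D)$, and

$$\mathbf E(X_1-X_1^*)^2+\mathbf E(X_1^*-\hat X_1)^2\le D+2\,\mathbf E\big[(X_1-X_1^*)\psi(X_1)\big]. \tag{12}$$

By Shannon's theorem, for large $n$ the sequence $(X_i^*)$ has a block code of rate at most $R(D)+\varepsilon$ and distortion at most $\mathbf E(X_1^*-\hat X_1)^2+\varepsilon/2$. By the centroid property, its distortion for $X$ is larger by exactly $\mathbf E(X_1-X_1^*)^2$. So it suffices to make the last expectation in (12) at most $\varepsilon/4$.

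The test channel reweights $q$ by a decreasing function of $(x-y)^2$. Therefore

$$0\le\psi'(x)=2\lambda\operatorname{Var}(\hat X_1|X_1=x)\le2\lambda\int(x-y)^2q(dy)=O(1+x^2).$$

For intervals of length $\Delta\le1$, that expectation is thus $O(\Delta^2)$. Take $\Delta$ to be a power of $2$ and a sufficiently small multiple of $\sqrt\varepsilon$. The integer part of $X_i$ can be found with $O(1+|X_i|)$ comparisons, and $\log_2(1/\Delta)$ bisections then find its interval. This proves the first assertion.

For the second, keep only the thresholds in $[-B,B]$, where $B=\lceil\varepsilon^{-\delta}\rceil$, and test all of them. By Cauchy–Schwarz, the two unbounded intervals contribute $O\big(\mathbf E[X_1^2;|X_1|\ge B]^{1/2}\big)$ to the expectation. This is $o(\varepsilon)$ when all moments are finite. The number of thresholds per sample is $2B/\Delta+1=O(\varepsilon^{-1/2-\delta})$. ∎

Remarks:

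- For unrestricted adaptive directions, we have determined the order of growth but not the constant, which lies between $\frac14$ and $\frac12$. By Theorem 3, an encoder with a constant below $\frac12$ would need a number of different directions per sample that grows as a power of $1/\varepsilon$.

- We count only comparisons. The digital code in Theorem 5 may be very complex, so that theorem does not give a fast algorithm. Polynomial-time encoders for Gaussian sources are studied in [VST14].

- The lower bounds do not cover encoders that apply nonlinear operations, such as products of samples, before comparing.

## References

[BW22] S. Bhadane and A. B. Wagner. On one-bit quantization. arXiv:2202.05292, 2022.

[CR19] J. Chataignon and S. Rini. Comparison-limited vector quantization. arXiv:1905.05401, 2019.

[Csi74] I. Csiszár. On an extremum problem of information theory. *Studia Scientiarum Mathematicarum Hungarica*, 9:57–71, 1974.

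[EC91] W. H. R. Equitz and T. M. Cover. Successive refinement of information. *IEEE Transactions on Information Theory*, 37(2):269–275, 1991.

[Eld13] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23:532–569, 2013.

[GN98] R. M. Gray and D. L. Neuhoff. Quantization. *IEEE Transactions on Information Theory*, 44(6):2325–2383, 1998.

[KU08] S. Kudekar and R. Urbanke. Lower bounds on the rate-distortion function of individual LDGM codes. *Proc. International Symposium on Turbo Codes and Related Topics*, 2008.

[LM15] S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing*, 44(5):1573–1582, 2015.

[MGG05] A. Magnani, A. Ghosh and R. M. Gray. Optimal one-bit quantization. *Proc. Data Compression Conference*, pages 270–278, 2005.

[Tal96] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6:587–600, 1996.

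[TV96] N. T. Thao and M. Vetterli. Lower bound on the mean-squared error in oversampled quantization of periodic signals using vector quantization analysis. *IEEE Transactions on Information Theory*, 42(2):469–479, 1996.

[VST14] R. Venkataramanan, T. Sarkar and S. Tatikonda. Lossy compression via sparse linear regression: computationally efficient encoding and decoding. *IEEE Transactions on Information Theory*, 60(6):3265–3278, 2014.

[Wyn68] A. D. Wyner. Communication of analog data from a Gaussian source over a noisy channel. *Bell System Technical Journal*, 47:801–812, 1968.

[YR80] A. C. Yao and R. L. Rivest. On the polyhedral decision problem. *SIAM Journal on Computing*, 9(2):343–347, 1980.
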